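\documentclass[a4paper,UKenglish]{lipics-v2021}
\title{Maximum Discrepancy for Disks, Ellipses, and All Irreducible Algebraic Ranges}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\nolinenumbers
\hideLIPIcs
\usepackage{amsmath,amssymb,xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\viol}{\mathsf{viol}}
\newcommand{\rd}{\mathsf{rd}}
\newcommand{\MR}{\textsc{Max-Range}\xspace}
\newcommand{\eMR}{\textsc{$\eps$-Max-Range}\xspace}
\newcommand{\MS}{\textsc{Max-SAT}\xspace}

\begin{document}
\maketitle

\begin{abstract}
Let $(X,\cA)$ be a geometric range space on $m$ red and blue points, and score each range by a function of the fractions of red and of blue points it contains. The maximum discrepancy problem asks for the range with the best score, exactly or within an additive $\eps$. With disks or ellipses as ranges and Kulldorff's likelihood ratio as the score, this is the spatial scan statistic.

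We determine the exponent of this problem for every family of ranges bounded by irreducible algebraic hypersurfaces: it is the number $k\ge2$ of degrees of freedom of the family. Time $O(m+1/\eps^{k+\eta})$ suffices for every $\eta>0$. Time $O((m+1/\eps)^{k-\eta})$ is impossible unless \MS with polynomially many clauses of unbounded width can be solved exponentially faster than by exhaustive search. So the exponent is $3$ for disks, $5$ for ellipses, and $d+1$ for balls in $\R^d$, both for linear discrepancy and for Kulldorff's score. Under a cryptographic hypothesis on Legendre sequences, the exponent for linear discrepancy remains $k$ even if any constant approximation factor is allowed. Neither lower bound depends on the \textsc{3Sum}, \textsc{APSP}, or Exponential Time hypotheses.
\end{abstract}

\section{Introduction}

Let $X$ consist of a red multiset $R$ and a blue multiset $B$ in $\R^d$, with $m$ points in total, counted with multiplicity. Let $\cA$ be a fixed family of subsets of $\R^d$, called ranges. A range $A$ captures the fractions $\mu_R(A)=|R\cap A|/|R|$ and $\mu_B(A)=|B\cap A|/|B|$, and its score is $\Phi(A)=\phi(\mu_R(A),\mu_B(A))$ for a fixed function $\phi$.

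\begin{itemize}
\item \textbf{Problem} \MR: \emph{Given $R$ and $B$, find a range with score $\Phi^*=\max_{A\in\cA}\Phi(A)$.}
\item \textbf{Problem} \eMR: \emph{Given $R$, $B$ and $\eps$, find a range with score at least $\Phi^*-\eps$.}
\end{itemize}

Matheny and Phillips~\cite{MP21} studied these problems for halfspaces, with three scores in mind.
\begin{itemize}
\item \textbf{discrepancy:} $\phi_{||}(r,b)=|r-b|$, the objective in classification.
\item \textbf{balancing:} $\phi_{\rm bal}(r,b)=1-|r-b-c|$ for a fixed rational $c\in(0,1)$.
\item \textbf{Kulldorff:} $\phi_K(r,b)=r\log\frac rb+(1-r)\log\frac{1-r}{1-b}$, used to detect spatial anomalies~\cite{Kul97}.
\end{itemize}
They gave an $\tilde O(m+1/\eps^d)$ algorithm and asked whether its exponent is right and whether the complexity depends on $\phi$.

In anomaly detection, however, the ranges of interest are disks~\cite{Kul97} and ellipses~\cite{KHPD06}. These are handled by lifting to halfspaces in $\R^3$ and $\R^5$, at cost $1/\eps^3$ and $1/\eps^5$. It is natural to suspect that lifting is wasteful, since the lifted points lie on a two-dimensional surface and are in convex position. For the same reason, a lower bound for halfspaces in $\R^3$ or $\R^5$ says nothing about these planar problems.

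\subparagraph*{Our Results.}
We show that lifting loses nothing here, as one case of a general law. Call a family \emph{irreducible with $k$ degrees of freedom} if its ranges are cut out by one irreducible polynomial that depends on $k$ independent parameters; Section~\ref{sec:back} has the exact definition. Table~\ref{tab:k} lists examples. For every such family with $k\ge2$, and every $\eta>0$, we prove the following.

\begin{enumerate}
\item For Lipschitz $\phi$, \eMR can be solved in $O(m+1/\eps^{k+\eta})$ time (Theorem~\ref{thm:upper}).
\item Under the \MS hypothesis, \eMR cannot be solved in $O((m+1/\eps)^{k-\eta})$ time, nor \MR in $O(m^{k-\eta})$ time. This is our main result (Theorem~\ref{thm:main}). It holds for a class of scores that includes $\phi_{||}$, $\phi_{\rm bal}$ and $\phi_K$, and for coordinates of $O(\log m)$ bits.
\item Under the Legendre hypothesis, there is a $\gamma>0$ such that $\Phi^*$ for $\phi_{||}$ cannot be approximated within a factor $m^\gamma$ in $O(m^{k-\eta})$ time (Theorem~\ref{thm:gap}).
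\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{ll@{\qquad}ll}
\hline
Ranges & $k$ & Ranges ($d\ge2$) & $k$\\ \hline
disks & $3$ & halfspaces in $\R^d$ & $d$\\
congruent non-circular ellipses & $3$ & unit balls in $\R^d$ & $d$\\
axis-parallel ellipses & $4$ & balls in $\R^d$ & $d+1$\\
ellipses & $5$ & ellipsoids in $\R^d$ & $d(d+3)/2$\\
infinite circular cylinders in $\R^3$ & $5$ & degree-$D$ polynomial thresholds & $\binom{d+D}{d}-1$\\ \hline
\end{tabular}
\caption{Some irreducible families and their exponents.}
\label{tab:k}
\end{table}

The main result has three ingredients. First, near a generic boundary point and under a suitable magnification, every irreducible family looks like the graphs of univariate polynomials of degree less than $k$. Second, one such polynomial can store $(k-\eta)\log_2 m$ bits so that any small set of them can be read from a \emph{single} evaluation of size at most $m$. Third, the bits can be read by Lipschitz functions at every scale. This lets us cancel the curvature of a nonlinear score without heavy weights, which would spoil the bound in $\eps$.

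\subparagraph*{Relation to Prior Work.}
Exact halfspace discrepancy takes $O(m^d)$ time~\cite{DEM96}. The algorithm of~\cite{MP21} gives exponent $k$ for families that lift to halfspaces in $\R^k$. For the others, such as unit balls or cylinders, the lifting dimension exceeds $k$, and the general sampling method of~\cite{MP18} gives exponent $k+2$. Our upper bound adapts the idea of~\cite{MP21} that finer scales need smaller samples.

For halfplanes, \cite{MP21} derived exponent $2$ from \textsc{3Sum} for a concave score, and exponent $3/2$ from \textsc{APSP} for weighted $\phi_{||}$. For halfspaces in $\R^d$, exponent $\lceil(d+1)/2\rceil$ follows from $(d+1)$-\textsc{Sum}~\cite{FPR26,MOP26}. Munteanu, Omlor and Phillips~\cite{MOP26} obtained exponent $d$ from the conjecture that affine degeneracy testing needs that exponent; this is the closest earlier result. Erickson and Seidel~\cite{ES95} proved a cubic bound for detecting four cocircular points when only in-circle tests are allowed. For unrestricted algorithms we know of no earlier superquadratic conditional bound for disks or ellipses.

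The \textsc{3Sum} and \textsc{APSP} hypotheses were refuted in 2026~\cite{AVW26}, as was the $k$-\textsc{Sum} hypothesis for odd $k$~\cite{CIMY26}. Recent preprints revisit quadratic barriers in geometry in this light~\cite{Fis26,Col26}. Subexponential algorithms have also been announced for satisfiability with clauses of bounded width; see~\cite{ETH26,KPSXZ26}. We therefore start from clauses of unbounded width and make no use of sparsification.

Several of our tools are known. Storing truth assignments by the Chinese remainder theorem goes back to Stockmeyer and Meyer~\cite{SM73}, and Williams~\cite{Wil18} used that theorem for fine-grained hardness in geometry. Passing a polynomial through lists of allowed values is NP-hard when the degree is unbounded~\cite{GRS00}. Rescaling a nondegenerate curve to the moment curve is standard in harmonic analysis~\cite{PS07}.

\section{Background and Notation}
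\label{sec:back}

\subparagraph*{Algebraic Families.}
A \emph{$k$-parameter family} $\cA$ is given by finitely many pairs $(F,\Theta)$. Here $F(p,\theta)$ is a polynomial with rational coefficients in $p\in\R^d$ and $\theta\in\R^k$, and $\Theta\subseteq\R^k$ is semialgebraic. The ranges are the sets $A_\theta=\{p:F_\theta(p)\ge0\}$ for $\theta\in\Theta$, where $F_\theta=F(\cdot,\theta)$. Let $D$ be the largest degree in $p$ among the polynomials $F$.

The family is \emph{irreducible with $k$ degrees of freedom} if, for one of its pairs, there is a nonempty open set $O\subseteq\Theta$ such that
\begin{itemize}
\item for each $\theta\in O$, the polynomial $F_\theta$ has degree $D$, is irreducible over $\R$, and takes both signs;
\item distinct $\theta\in O$ give distinct ranges.
\end{itemize}
For disks, take $F=\theta_3-(p_1-\theta_1)^2-(p_2-\theta_2)^2$ and $O=\{\theta_3>0\}$. Constants hidden in $O(\cdot)$ may depend on $\cA$, $\phi$ and $\eta$.

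\subparagraph*{Admissible Scores.}
For $C\ge1$, let $\Gamma_C$ be the convex polygon of pairs $(r,b)\in[0,1]^2$ in which $r$ and $b$ are within a factor $C$ of each other, and so are $1-r$ and $1-b$. A score $\phi$ is \emph{admissible} if it is continuous on every $\Gamma_C$ and there are rationals $0<\beta<\alpha<1$ such that:
\begin{description}
\item[(S1)] On the parallelogram with vertices $(0,0)$, $(\alpha,\beta)$, $(1,1)$, $(1-\alpha,1-\beta)$ we have $\phi<\phi(\alpha,\beta)$, except at $(\alpha,\beta)$ and possibly at $(1-\alpha,1-\beta)$.
\item[(S2)] Near $(\alpha,\beta)$ the function $\phi$ is smooth, $\partial_r\phi>0>\partial_b\phi$, and $\phi(1-r,1-b)\le\phi(r,b)$.
\item[(S3)] The values of $\phi$, and each fixed derivative at $(\alpha,\beta)$, can be computed in time polynomial in the number of bits.
\end{description}
The scores $\phi_{||}$ and $\phi_K$ are admissible with $(\alpha,\beta)=(\frac23,\frac13)$. Here (S1) holds because they are convex, vanish on the diagonal, and are invariant under $(r,b)\mapsto(1-r,1-b)$. The score $\phi_{\rm bal}$ is admissible whenever $\alpha-\beta<c$, since it is then affine on the parallelogram. All three are Lipschitz on every $\Gamma_C$.

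\subparagraph*{Sampling, Enumeration and Counting.}
The \emph{trace} of a range on a point set is their intersection. We use three results about a $k$-parameter family and a set $N$ of $s$ points.
\begin{description}
\item[(F1)] There are $s^{O(1)}$ traces on $N$. If $N$ is sampled independently from a distribution, then with probability $1-\zeta$ any two ranges with equal traces differ in measure $O(\log(s/\zeta)/s)$~\cite{HW87}.
\item[(F2)] In $O(s^k)$ time one can list $O(s^k)$ parameter values that realize every trace on $N$~\cite[Chapter~13]{BPR06}.
\item[(F3)] If $N$ is weighted, then after $O(s^{k+\eta})$ expected preprocessing time the weight of $N\cap A_\theta$ can be found in $O(\log s)$ time for any $\theta$. This is the point-enclosure structure of~\cite{AAEZ21}, applied to the $s$ sets $\{\theta:F(p,\theta)\ge0\}\subseteq\R^k$.
\end{description}
As usual, (F2) and (F3) assume a real RAM that can handle roots of constant-degree polynomials. The values in (F2) may involve symbolic infinitesimals. Sign tests on them take constant time, and for one such value the infinitesimals can be replaced by small enough reals in $O(m)$ time without changing the trace on $X$.

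\section{Approximate Counting by Chaining and the Upper Bound}

The halfspace algorithm of~\cite{MP21} uses cuttings of optimal size, which are not known for general algebraic surfaces. We replace the hierarchy of cells by a hierarchy of ranges, and estimate each range's count by its difference from a coarser one.

Let $\ell=\log(2/\eps)$ and choose $J$ with $2^J=\Theta(\ell/\eps)$. For $j=0,\dots,J$, sample a set $N_j$ of $2^j$ points from $(\mu_R+\mu_B)/2$, and let $\cA_j$ be the $O(2^{jk})$ ranges that (F2) provides for $N_j$. The \emph{parent} $A'$ of $A\in\cA_j$ is a member of $\cA_{j-1}$ with the same trace on $N_{j-1}$. For $j=0$ put $A'=\emptyset$. By (F1), with probability at least $0.99$ the following both hold:
\begin{itemize}
\item each $A\in\cA_j$ differs from its parent in measure $O(\ell/2^j)$, under $\mu_R$ and under $\mu_B$;
\item each range of $\cA$ differs from some member of $\cA_J$ in measure $O(\eps)$.
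\end{itemize}
Assume so. For a large constant $C$, draw fresh samples $S_j$ of size $\lceil C\ell^4/(2^j\eps^2)\rceil$ from $R$. Starting from the estimate $0$ for the empty parent, define
\[
\hat\mu_R(A)=\hat\mu_R(A')+\frac{|S_j\cap A|-|S_j\cap A'|}{|S_j|}\qquad(A\in\cA_j).
\]
Define $\hat\mu_B$ in the same way.

\begin{lemma}
With probability at least $0.99$, all estimates have error at most $\eps$.
\end{lemma}
\begin{proof}
An increment at level $j$ is an average of $|S_j|$ independent variables in $[-1,1]$ with mean $\mu_R(A)-\mu_R(A')$ and variance $O(\ell/2^j)$. We have $J=O(\ell)$ and $\eps=O(\ell/2^j)$. By Bernstein's inequality, its error exceeds $\eps/(J+1)$ with probability $e^{-\Omega(C\ell)}$. Take a union bound over the $e^{O(\ell)}$ increments, and add the errors along each chain of parents.
\end{proof}

\begin{lemma}
For $k\ge2$, all estimates can be computed in $O(1/\eps^{k+2\eta})$ expected time, with probability at least $0.99$.
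\end{lemma}
\begin{proof}
To find parents, give the points of $N_{j-1}$ random integer weights of $C\ell$ bits, and query (F3) with every range in $\cA_j\cup\cA_{j-1}$. Two distinct traces get the same weight with probability at most $2^{-C\ell}$, so sorting the answers identifies all parents with the stated probability.

To find the counts, split $S_j$ into groups of at most $2^j$ points. Build (F3) on each group and query it with $\cA_j\cup\cA_{j-1}$. Level $j$ costs
\[
O\big((1+|S_j|/2^j)\,2^{j(k+\eta)}\big)=O\big(2^{j(k+\eta)}+\ell^4\,2^{j(k-2+\eta)}/\eps^2\big),
\]
and for $k\ge2$ this is at most $\ell^{O(1)}/\eps^{k+\eta}$.
\end{proof}

\subparagraph*{Finding the Maximum Range.}
Return the range of $\cA_J$ that maximizes $\phi(\hat\mu_R,\hat\mu_B)$. For Lipschitz $\phi$ its score is at least $\Phi^*-O(\eps)$. For the exact problem, apply (F2) and (F3) to $X$ itself. Rescaling $\eps$ and $\eta$ gives the following.

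\begin{theorem}
\label{thm:upper}
Let $\cA$ be a $k$-parameter family with $k\ge2$, let $\phi$ be Lipschitz, and let $\eta>0$. Then \eMR can be solved with probability at least $0.9$ in $O(m+1/\eps^{k+\eta})$ expected time, and \MR in $O(m^{k+\eta})$ expected time.
\end{theorem}

The theorem also covers $\phi_K$ on inputs where all pairs $(\mu_R,\mu_B)$ lie in a fixed $\Gamma_C$: project the estimates onto $\Gamma_C$. The hard inputs of Theorem~\ref{thm:main} are of this kind.

\section{Conditional Lower Bounds}

Fix an irreducible family $\cA$ with $k\ge2$ degrees of freedom. We first show that it can imitate the regions below polynomials of degree less than $k$. The two reductions then work with such polynomials. Both run on a word RAM.

\subsection{From Algebraic Ranges to Polynomial Graphs}

Let $\cP$ be the space of real polynomials on $\R^d$ of degree at most $D$, with the Euclidean norm on coefficients. Write $\hat G=G/\|G\|$. Let $\cF$ be the set of all $\pm\hat F_\theta$, over all pairs $(F,\Theta)$ of the family and all $\theta\in\Theta$ with $F_\theta\ne0$. It is semialgebraic of dimension at most $k$. From now on, $F$ and $O$ are those in the definition of irreducibility.

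We begin by choosing a base range that no other branch of the family approaches.

\begin{lemma}
\label{lem:base}
There is a rational $\theta_0\in O$ such that, with $F_0=F_{\theta_0}$:
\begin{enumerate}
\item the polynomials $F_0,\ \partial_{\theta_1}F(\cdot,\theta_0),\dots,\partial_{\theta_k}F(\cdot,\theta_0)$ are linearly independent;
\item every $G\in\cF$ close enough to $\hat F_0$ equals $\hat F_{\theta_0+\xi}$ for some $\xi$ with $|\xi|=O(\|G-\hat F_0\|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Shrink $O$ to an open ball whose closure lies in the original set. The map $\iota(\theta)=\hat F_\theta$ is smooth, semialgebraic and injective on that closure. The closed set where its differential has rank less than $k$ has empty interior. Otherwise the rank would be constant and less than $k$ on some open set, contradicting injectivity.

Let $Z=\cF\setminus\iota(O)$. Its frontier $\overline Z\setminus Z$ has dimension less than $k$~\cite[Section~2.8]{BCR98}. So does the preimage of the frontier under the injective map $\iota$, which is therefore nowhere dense.

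Choose a rational $\theta_0$ outside these two nowhere dense sets. Full rank at $\theta_0$ is statement~1. Moreover $\iota(\theta_0)\notin\overline Z$, so every nearby $G\in\cF$ has the form $\iota(\theta)$ with $\theta\in O$. By compactness and injectivity $\theta$ is near $\theta_0$, and full rank gives $|\theta-\theta_0|=O(\|G-\hat F_0\|)$.
\end{proof}

Next we find an arc of the boundary along which all $k$ parameters have independent effects.

\begin{lemma}
\label{lem:arc}
After permuting coordinates, there is an analytic arc $\gamma(s)$ in $\{F_0=0\}$, defined on an interval around $0$, on which $\partial_{p_d}F_0\ne0$ and whose first $d-1$ coordinates are polynomials with rational coefficients, such that:
\begin{enumerate}
\item for some rationals $s_1,\dots,s_L$, the only members of $\cP$ that vanish at all $\gamma(s_l)$ are the scalar multiples of $F_0$;
\item for $\mathbf v(s)=\nabla_\theta F(\gamma(s),\theta_0)$, the vectors $\mathbf v_j=\mathbf v^{(j)}(0)/j!$ with $0\le j<k$ form a basis of $\R^k$.
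\end{enumerate}
\end{lemma}
\begin{proof}
An irreducible real polynomial that changes sign has a nonsingular zero and generates the ideal of its real zero set~\cite[Theorem~4.5.1]{BCR98}. Near such a zero, $\{F_0=0\}$ is the graph $\Sigma$ of an analytic function over an open box $\Omega\subset\R^{d-1}$, with $\partial_{p_d}F_0\neq0$. The zero set is an irreducible variety of dimension $d-1$, so $\Sigma$ is Zariski dense in it. Hence a member of $\cP$ that vanishes on $\Sigma$ is divisible by $F_0$, and since $\deg F_0=D$ it is a scalar multiple.

It follows that the evaluations at some $L=\dim\cP-1$ points of $\Sigma$ are linearly independent. This remains true when the points are moved slightly. Take a path in $\Omega$ that visits their projections at rational times, approximate it uniformly by a polynomial curve with rational coefficients, and lift that curve to $\Sigma$. This gives statement~1.

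By statement~1 and Lemma~\ref{lem:base}(1), the $k$ coordinates of $\mathbf v(s)$ are linearly independent functions. They are analytic, so their Wronskian is nonzero at some rational $s$. Shift the parameter to make that value $0$.
\end{proof}

\subparagraph*{The magnification gadget.}
We wrap a grid along a very short piece of $\gamma$, and add a few \emph{anchors} $p_l^+$ and $p_l^-$ just inside and outside the base range. The grid point with column $u$ and height $y$ is called $p(u,y)$. A set is \emph{anchored} if it contains every $p_l^+$ and no $p_l^-$. It \emph{tracks} a function $f$ if it contains $p(u,y)$ whenever $y\le f(u)-1$, and omits $p(u,y)$ whenever $y\ge f(u)+1$.

\begin{lemma}
\label{lem:micro}
For every large integer $H$ there are anchors $p_1^\pm,\dots,p_L^\pm$ and points $p(u,y)$, for integers $|u|,|y|\le H$, such that:
\begin{enumerate}
\item every polynomial of degree less than $k$ with coefficients in $[-H,H]$ is tracked by an anchored range;
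\item if a range, or the complement of a range, is anchored, then that set tracks some real polynomial of degree less than $k$.
\end{enumerate}
Each point has rational coordinates of $O(\log H)$ bits, computable in $\log^{O(1)}H$ time. The points of a column lie on a line, in the order of their heights.
\end{lemma}
\begin{proof}
Put $P(s,t)=\gamma(s)-t\,e_d/\partial_{p_d}F_0(\gamma(s))$, where $e_d$ is the last unit vector. Taylor's theorem gives, uniformly for $s$ in a compact interval,
\begin{equation}
\label{eq:taylor}
F(P(s,t),\theta_0+\xi)=-t+\xi\cdot\mathbf v(s)+O(t^2+|\xi|^2).
\end{equation}
Choose the three scales
\[
\tau=H^{-k-3},\qquad \kappa=H^{-5}\tau^{2k-2},\qquad \sigma=\kappa H^2\tau^{1-k}.
\]
They satisfy $\sigma(\tau H)^k=\sigma^2=\kappa/H$ and $\kappa H\le\sigma$. Let $p(u,y)=P(\tau u,\kappa y)$ and $p_l^\pm=P(s_l,\mp\sigma)$, with the last coordinate rounded to within $\kappa/H$. The last coordinate of $\gamma$ is found by bisection. The claims about bit length and columns follow.

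For $\xi\in\R^k$ define $f_\xi(u)=\kappa^{-1}\sum_{j<k}(\xi\cdot\mathbf v_j)(\tau u)^j$. If $|\xi|=O(\sigma)$, then \eqref{eq:taylor} yields
\begin{equation}
\label{eq:track}
F(p(u,y),\theta_0+\xi)=\kappa(f_\xi(u)-y)+O\big(\sigma(\tau H)^k+\sigma^2+\kappa/H\big)=\kappa\big(f_\xi(u)-y+O(1/H)\big).
\end{equation}

For statement~1, Lemma~\ref{lem:arc}(2) shows that the given polynomial is $f_\xi$ for some $\xi$ with $|\xi|=O(\kappa H\tau^{1-k})=O(\sigma/H)$. The range $A_{\theta_0+\xi}$ tracks it by \eqref{eq:track}. This range is anchored because \eqref{eq:taylor} gives the values $\pm\sigma+o(\sigma)$ at $p_l^\pm$.

For statement~2, the anchored set contains $\{G>0\}$ and avoids $\{G<0\}$ for some $G\in\cF$ with $G(p_l^+)\ge0\ge G(p_l^-)$ for all $l$. Since $\|G\|=1$, this forces $G(\gamma(s_l))=O(\sigma)$. By Lemma~\ref{lem:arc}(1), $G$ is within $O(\sigma)$ of $\hat F_0$ or of $-\hat F_0$. In the second case $G(p_l^+)-G(p_l^-)=-2\sigma/\|F_0\|+o(\sigma)<0$, which is impossible. So Lemma~\ref{lem:base}(2) gives $G=\hat F_{\theta_0+\xi}$ with $|\xi|=O(\sigma)$, and the set tracks $f_\xi$ by \eqref{eq:track}.
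\end{proof}

\subsection{Lower Bound by Max-SAT}

\begin{itemize}
\item \textbf{Problem} \MS: \emph{Given a CNF formula on $N$ variables, find the minimum over assignments $x$ of the number $\viol(x)$ of violated clauses.}
\item \textbf{\MS hypothesis:} \emph{For every $\eta>0$ there is a $c$ such that no randomized algorithm solves \MS with $N^c$ clauses, of any width, in $O(2^{(1-\eta)N})$ time.}
\end{itemize}
\MS has served as a source of fine-grained hardness before~\cite{ABV15}. The hypothesis is implied by the same statement for plain CNF satisfiability. To our knowledge, none of the recent satisfiability algorithms contradicts it.

Throughout this subsection there are $N^{O(1)}$ clauses and $N$ is large. Put $n=2^{N/k}$ and $w=\lceil\sqrt N\rceil$. Fix an integer $J\ge2$ and let $\delta=1/J$. The first step is Schuler's width reduction~\cite{Sch05}.

\begin{lemma}
\label{lem:width}
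In $2^{o(N)}$ time one can list formulas of width at most $w$, with no more variables or clauses than the input, such that the smallest of their optima is the optimum of the input.
\end{lemma}
\begin{proof}
Remove tautologies and repeated literals. While some clause has more than $w$ literals, pick $w$ of them and branch. Either replace the clause by those $w$ literals, or set all of them to false and simplify, keeping empty clauses. Neither branch decreases the optimum. An optimal assignment keeps its value in the first branch if it satisfies one of the $w$ literals, and in the second otherwise. A path has $N^{O(1)}$ steps, at most $N/w$ of them of the second kind, so there are $N^{O(N/w)}=2^{o(N)}$ leaves.
\end{proof}

\subparagraph*{Storing an assignment in a polynomial.}
Let $h=\lceil2\log_2N\rceil$ and $t=\lceil N/(kJh)\rceil$. Give each variable $v$ a distinct address $(i,j,a,e)$, with
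\[
0\le i<k,\qquad 1\le j\le J,\qquad 1\le a\le t,\qquad 0\le e<h.
\]
Choose $kt$ distinct primes $q_{i,a}$ between $2^h$ and $2^{h+1}$, and let $Q_i=\prod_aq_{i,a}$. Set
\begin{align*}
Q&=2^{(h+1)t}=n^{\delta+o(1)}, & U&=2^{(h+1)w}=n^{o(1)}, & E&=kU^k=n^{o(1)},\\
\Lambda&=8tQE=n^{\delta+o(1)}, & Y&=\Lambda^{J+1}=n^{1+\delta+o(1)}.
\end{align*}
The \emph{columns} are the integers $0\le u<U$. Let $\lambda_0,\dots,\lambda_{k-1}$ be the Lagrange basis for the nodes $0,\dots,k-1$. Each $\lambda_i$ maps integers to integers, $(k-1)!\,\lambda_i$ has integer coefficients, and $\sum_i|\lambda_i(u)|\le E$ at every column.

For a variable $v$ with address $(i,j,a,e)$, put $i(v)=i$ and $c_v=\Lambda^j2^eQ_i/q_{i,a}\le\Lambda^jQ$. An assignment $x\in\{0,1\}^N$ is stored as
\[
f_x(u)=\sum_vx_v\,c_v\,\lambda_{i(v)}(u).
\]

\begin{lemma}
\label{lem:read}
We have $|f_x(u)|\le Y/4$ for all $x$ and all columns $u$. Each variable $v$ has a function $\rd_v:\R\to[0,1]$, computable in $N^{O(1)}$ time, with Lipschitz constant at most $\min(2/\Lambda,\,2Q/c_v)$, such that the following holds. For every set $T$ of at most $w$ variables one can compute a column $u_T$ with
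\[
\rd_v(f_x(u_T))=x_v\qquad\text{for all $v\in T$ and all $x$.}
\]
\end{lemma}
\begin{proof}
Group the variables by $j$ to write $f_x=\sum_j\Lambda^jf_{x,j}$. Then
\[
f_{x,j}(i)=\sum_ax_{i,j,a}\,Q_i/q_{i,a}\in[0,tQ],
\]
where $x_{i,j,a}<2^h$ is the integer whose $e$th bit is the variable at $(i,j,a,e)$, or $0$ if that address is unused. So at each column, $f_{x,j}(u)$ is an integer of absolute value at most $tQE=\Lambda/8$. This gives $|f_x(u)|\le Y/4$. It also shows that $f_x(u)/\Lambda^j$ is within $1/4$ of an integer whose residue modulo $\Lambda$, taken in $(-\Lambda/2,\Lambda/2]$, is $f_{x,j}(u)$.

Suppose that $u\equiv i\pmod{q_{i,a}}$. The prime $q_{i,a}$ does not divide $(k-1)!$, so
\[
f_{x,j}(u)\equiv f_{x,j}(i)\equiv x_{i,j,a}\,Q_i/q_{i,a}\pmod{q_{i,a}}.
\]
For $v$ with address $(i,j,a,e)$, define $\rd_v(y)$ as follows. If $y/\Lambda^j$ is within $1/4$ of an integer, take that integer's residue in $(-\Lambda/2,\Lambda/2]$, divide it by $Q_i/q_{i,a}$ modulo $q_{i,a}$, and output the $e$th bit of the result. Interpolate linearly across the remaining gaps. These have length $\Lambda^j/2$, so the Lipschitz constant is at most $2/\Lambda^j\le\min(2/\Lambda,2Q/c_v)$.

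Now $\rd_v(f_x(u))=x_v$ whenever $u\equiv i\pmod{q_{i,a}}$. The set $T$ imposes such congruences for at most $w$ primes, and each prime determines its own $i$. By the Chinese remainder theorem they have a common solution $0\le u_T<U$.
\end{proof}

\subparagraph*{One function per column.}
Points placed in column $u$ contribute a function of $f(u)$ to the counts of a range that tracks $f$. Lemma~\ref{lem:read} lets such functions test clauses, which would suffice for a linear score. A nonlinear score also reacts to the total number of points in the range, and this effect is far larger than that of a clause. The next lemma therefore also cancels a prescribed polynomial in that total.

Let $[y]$ be the point of $[-Y,Y]$ nearest to $y$, and let $\bar f=\frac1U\sum_u[f(u)]$.

\begin{lemma}
\label{lem:ridge}
Given a formula of width at most $w$ and $O(N)$-bit rationals $\pi_2,\dots,\pi_J$ of absolute value at most $n^{-2\delta}$, there are $1$-Lipschitz functions $g_u:[-Y,Y]\to[-2Y,2Y]$ such that
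\[
W(f)=\sum_ug_u([f(u)])-Y\sum_{\ell=2}^J\pi_\ell\,(\bar f/Y)^\ell
\]
satisfies $W(f_x)=-U^2\viol(x)$ for every $x$, and $W(f)\le-U^2\min_x\viol(x)$ for every real polynomial $f$ of degree less than $k$. The $g_u$ can be tabulated at all integers in $n^{1+\delta+o(1)}$ time.
\end{lemma}
\begin{proof}
Start with $g_u=0$ and add terms of three kinds.

\emph{Clause terms.} For a clause on the variable set $T$, the indicator of violation is a product of factors $x_v$ or $1-x_v$. Replace each $x_v$ by $\rd_v(y)$, multiply by $-U^2$, and add the result to $g_{u_T}$. Its Lipschitz constant is at most $2wU^2/\Lambda=n^{-\delta+o(1)}$.

\emph{Curvature terms.} We have $\bar f_x=\sum_v\bar\lambda_{i(v)}c_vx_v$, where the column averages $\bar\lambda_i$ satisfy $|\bar\lambda_i|\le E$. So $Y\pi_\ell(\bar f_x/Y)^\ell$ expands into $N^\ell$ terms
\[
Y\pi_\ell\prod_{s=1}^\ell\bar\lambda_{i(v_s)}\frac{c_{v_s}x_{v_s}}{Y}.
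\]
In each, replace $x_v$ by $\rd_v(y)$ and add the result to $g_{u_T}$ for $T=\{v_1,\dots,v_\ell\}$. The function $c_v\rd_v/Y$ has values in $[0,1]$ and Lipschitz constant at most $2Q/Y$. Hence the term is bounded by $Yn^{-2\delta+o(1)}$ and has Lipschitz constant at most $2\ell QE^\ell|\pi_\ell|\le n^{-\delta+o(1)}$.

Let $W_0$ denote $W$ with only these terms. By Lemma~\ref{lem:read}, $W_0(f_x)=-U^2\viol(x)$. There are $N^{O(1)}$ terms, and the subtracted polynomial is $O(n^{-2\delta})$-Lipschitz in $\bar f$. Therefore
\begin{equation}
\label{eq:lip}
|W_0(f)-W_0(f_x)|\le n^{-\delta+o(1)}\max_u\big|[f(u)]-f_x(u)\big|.
\end{equation}

\emph{Penalty terms.} For $0\le i<k$ let $S_i=\{f_x(i):x\in\{0,1\}^N\}$, and add $-\frac12\operatorname{dist}(y,S_i)$ to $g_i$. These terms vanish at every $f_x$. The value $f_x(i)$ depends only on the variables with $i(v)=i$, so $S_i$ can be listed in $n^{1+o(1)}$ time. The claimed bounds on the $g_u$ and on the running time follow.

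Now let $f$ be arbitrary. Different nodes use disjoint variables, so there is one assignment $x$ for which every $f_x(i)$ is a point of $S_i$ nearest to $[f(i)]$. Let $\Delta=\max_{i<k}|[f(i)]-f_x(i)|$. We claim that $|[f(u)]-f_x(u)|\le E\Delta$ at every column. If $|f(i)|\le Y$ at all $k$ nodes, this follows from Lagrange interpolation. Otherwise $\Delta\ge3Y/4$, and the left side is at most $2Y\le E\Delta$. By \eqref{eq:lip},
\[
W(f)\le W_0(f_x)+n^{-\delta+o(1)}E\Delta-\Delta/2\le-U^2\viol(x).\qedhere
\]
\end{proof}

\subparagraph*{The full construction.}
Let $\phi$ be admissible and put $\phi_0=\phi(\alpha,\beta)$. Given a formula of width at most $w$ and an integer $0\le z\le N^{O(1)}$, we build an instance that decides whether $\min_x\viol(x)\le z$.

By (S2), the level curve $\phi=\phi_0$ near $(\alpha,\beta)$ has the form $r-\alpha=\psi(b-\beta)$. Here $\psi$ is smooth, $\psi(0)=0$, and its Taylor coefficients $\psi_1,\psi_2,\dots$ at $0$ satisfy $\psi_1>0$. By the mean value theorem, near $(\alpha,\beta)$,
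\begin{equation}
\label{eq:level}
\phi(r,b)-\phi_0=\Theta(1)\cdot\big(r-\alpha-\psi(b-\beta)\big),
\end{equation}
where the factor $\Theta(1)$ is positive.

Fix an integer $\omega$ with $\psi_1\omega\ge4$. Choose an integer $M=\Theta(Yn^{3\delta})=n^{1+4\delta+o(1)}$ for which $\alpha M$ and $\beta M$ are integers. Apply Lemma~\ref{lem:ridge} with rationals $\pi_\ell$ within $1/M$ of
\[
\psi_\ell\,(\omega U)^\ell\,(Y/M)^{\ell-1}.
\]
This is allowed, as these have absolute value at most $n^{-3\delta+o(1)}$. Apply Lemma~\ref{lem:micro} with $H=Y^2$, which exceeds the coefficients of every $f_x$ in absolute value. Let $r_u(y)$ be an integer within $1$ of $\psi_1\omega y+g_u(y)$. Place points as follows.
\begin{itemize}
\item At $p(u,y)$, for each column $u$ and integer $-Y<y\le Y$, put $\omega$ blue points and $r_u(y)-r_u(y-1)$ red points. The latter number is within $3$ of $\psi_1\omega$, so it is positive and bounded.
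\item On the inner anchors $p_l^+$, spread $\alpha M+U^2z+\sum_ur_u(-Y)$ red points and $\beta M-\omega UY$ blue points as evenly as possible.
\item On the outer anchors $p_l^-$, spread as evenly as possible the points needed to make $|R|=|B|=M$.
\end{itemize}
The columns hold $O(UY)=o(M)$ points. Each inner anchor has red and blue measure $(\alpha,\beta)/L+o(1)$, and each outer anchor has $(1-\alpha,1-\beta)/L+o(1)$. At every location the red and blue multiplicities are within a constant factor of each other. So all pairs $(\mu_R,\mu_B)$ lie in one fixed $\Gamma_C$.

\begin{lemma}
\label{lem:gap}
If $\min_x\viol(x)\le z$ then $\Phi^*\ge\phi_0-O(U/M)$. Otherwise $\Phi^*\le\phi_0-\Omega(U^2/M)$.
\end{lemma}
\begin{proof}
Let $A$ be an anchored set that tracks a polynomial $f$. Tracking determines membership for all but two locations in each column. Summing over columns and adding the inner anchors,
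\begin{align*}
|B\cap A|&=\beta M+\omega U\bar f+O(U),\\
|R\cap A|&=\alpha M+\psi_1\omega U\bar f+\textstyle\sum_ug_u([f(u)])+U^2z+O(U).
\end{align*}
In particular $(\mu_R,\mu_B)=(\alpha,\beta)+o(1)$. Expand $\psi$ to order $J$. After multiplication by $M$, the remainder is $O(M(UY/M)^{J+1})=n^{\delta-2+o(1)}$, so
\[
M\psi(\mu_B-\beta)=\psi_1\omega U\bar f+Y\sum_{\ell=2}^J\pi_\ell(\bar f/Y)^\ell+O(U).
\]
Subtracting this from the red count and using \eqref{eq:level}, we obtain
\begin{equation}
\label{eq:score}
\Phi(A)-\phi_0=\Theta(1/M)\cdot\big(W(f)+U^2z+O(U)\big).
\end{equation}

If $\viol(x)\le z$, take an anchored range that tracks $f_x$, by Lemma~\ref{lem:micro}(1). Since $W(f_x)+U^2z\ge0$, the first claim follows.

Suppose instead that $\viol(x)\ge z+1$ for all $x$. Then $W(f)+U^2z\le-U^2$ for all $f$. There are three kinds of range.
\begin{itemize}
\item An anchored range has score at most $\phi_0-\Omega(U^2/M)$, by Lemma~\ref{lem:micro}(2) and \eqref{eq:score}.
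\item If the complement of the range is anchored, then the complement obeys the same bound. By (S2), the range scores no more than its complement.
\item Any other range contains $a^+$ inner and $a^-$ outer anchors, with $(a^+,a^-)\ne(L,0),(0,L)$. Its pair $(\mu_R,\mu_B)$ is $\frac{a^+}L(\alpha,\beta)+\frac{a^-}L(1-\alpha,1-\beta)+o(1)$. There are finitely many choices of $(a^+,a^-)$, so (S1) and continuity on $\Gamma_C$ bound the score by $\phi_0-\Omega(1)$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\cA$ be irreducible with $k\ge2$ degrees of freedom, let $\phi$ be admissible, and let $\eta>0$. Under the \MS hypothesis, no randomized algorithm solves \eMR in $O((m+1/\eps)^{k-\eta})$ time, or \MR in $O(m^{k-\eta})$ time, even for rational coordinates of $O(\log m)$ bits.
\end{theorem}
\begin{proof}
We may assume $\eta\le1/2$. Choose $J\ge8k/\eta$. For each formula from Lemma~\ref{lem:width} and each $z$ up to the number of clauses, build the instance above in $M^{1+o(1)}$ time. Run the supposed algorithm on it, with $m=2M$ and $\eps=1/M$. By Lemma~\ref{lem:gap}, comparing the score of the answer with $\phi_0-U^{3/2}/M$ decides whether $\min_x\viol(x)\le z$. With $O(N)$ repetitions of each call, all decisions are correct with high probability. This solves \MS in time
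\[
2^{o(N)}M^{k-\eta}=2^{(1+4\delta)(1-\eta/k)N+o(N)}=O\big(2^{(1-\eta/(3k))N}\big).
\]
The saving does not depend on the exponent $c$ in the number of clauses, which contradicts the hypothesis.
\end{proof}

In particular, Kulldorff's statistic has exponent $3$ over all disks and exponent $5$ over all ellipses, in $m$ as well as in $1/\eps$.

\subsection{Lower Bound by Legendre Sequences}

In the instances above, $\Phi^*$ is a constant and the difficulty lies in its low-order digits. We now show, under an unrelated hypothesis, that even the order of magnitude of the discrepancy is hard to find.

Let $q$ be an odd prime and $\chi$ the Legendre symbol modulo $q$. A \emph{key} is a monic irreducible polynomial $u^k+f(u)$ over $\mathbb F_q$, with $\deg f<k$. Since $k\ge2$, a key has no root.
\begin{itemize}
\item \textbf{Problem} \textsc{Legendre}: \emph{Given $b_0,\dots,b_{U-1}\in\{-1,+1\}$, decide whether they are independent uniform signs, or $b_u=\chi(u^k+f(u))$ for a uniformly random key.}
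\item \textbf{Legendre hypothesis:} \emph{For every $\eta>0$ there is a $\delta>0$ such that, with $U=\lceil q^\delta\rceil$, no $O(q^{k-\eta})$-time algorithm is correct with probability $2/3$ in both cases for all large $q$.}
\end{itemize}
These sequences are the higher-degree form of Damg{\aa}rd's generator~\cite{Dam88}. For irreducible keys, the attacks we know save only a factor $(U\log q)^{O(1)}$ over trying all $\Theta(q^k)$ keys~\cite{BBUV20,KKK20}. The hypothesis is our fine-grained formulation of that state of affairs, and it has been studied less than the one for \MS.

\subparagraph*{The construction.}
Let $Y=qU^k$ and apply Lemma~\ref{lem:micro} with $H=4Y$. No points are put on the anchors. Define $\chi_u(j)=\chi(u^k+j)$ for $0\le j<Y$, and $\chi_u(-1)=\chi_u(Y)=0$. For $0\le u<U$ and $0\le j\le Y$, give the location $p(u,4j-2)$ the weight
\[
b_u\big(\chi_u(j)-\chi_u(j-1)\big)\in\{-2,\dots,2\}.
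\]
A positive weight stands for that many red points, and a negative weight for blue points. Each column sums to zero, so $|R|=|B|\le U(Y+1)$. Add coincident red-blue pairs until $|R|=|B|=M=U(Y+1)$.

\begin{lemma}
\label{lem:leg}
Let $\phi=\phi_{||}$ and $k\le U\le q$. If the signs come from a key, then $\Phi^*\ge U/M$. If they are uniform, then $\Phi^*=O(\sqrt{U\log q}/M)$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Lift the coefficients of $f$ to $\{0,\dots,q-1\}$, so that $0\le f(u)<Y$ at every column. Some range tracks $4f$. It contains $p(u,4j-2)$ exactly when $j\le f(u)$. Its weight in column $u$ telescopes to $b_u\chi_u(f(u))=1$, so its total weight is $U$.

For uniform signs, consider any range. It meets the line of a column in at most $D+1$ intervals, and the weights telescope on each. So its total weight is $\sum_ub_uc_u$, where $|c_u|\le2(D+1)$ and the $c_u$ depend only on its trace on the locations. The locations do not depend on the signs, and by (F1) they have $q^{O(1)}$ traces. Hoeffding's inequality and a union bound finish the proof.
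\end{proof}

\begin{theorem}
\label{thm:gap}
Let $\cA$ be irreducible with $k\ge2$ degrees of freedom. Under the Legendre hypothesis, for every $\eta>0$ there is a $\gamma>0$ such that no $O(m^{k-\eta})$-time randomized algorithm computes, for $\phi_{||}$, a value between $\Phi^*/m^\gamma$ and $\Phi^*$.
\end{theorem}
\begin{proof}
Assume $\eta\le1/2$, and take $\delta$ from the hypothesis for $\eta/2$. Decreasing $\delta$ only hides more of the sequence, so we may assume $(1+(k+1)\delta)(k-\eta)<k-\eta/2$. The instance has $m=O(q^{1+(k+1)\delta})\le q^2$ points, and building it and running the algorithm takes $O(q^{k-\eta/2})$ time. With $\gamma=\delta/5$ we have $m^\gamma\le U^{2/5}=o(\sqrt{U/\log q})$. By Lemma~\ref{lem:leg}, the output distinguishes the two cases. Constantly many repetitions bring the success probability above $2/3$.
\end{proof}

\section{Conclusions and Discussion}

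Under the \MS hypothesis, the exponent of maximum discrepancy for an irreducible family is its number of degrees of freedom. It does not otherwise depend on the ambient dimension, the degree of the boundary, or the choice of admissible score. This answers the questions of~\cite{MP21} on the exponent and on the role of $\phi$, for all such families at once. A polynomially faster scan statistic must therefore restrict the ranges, assume something about the data, or give a new algorithm for \MS.

Irreducibility cannot simply be dropped. The ranges $\prod_{i=1}^k(p_1-\theta_i)\ge0$ have $k$ parameters, yet sorting and dynamic programming maximize $\phi_{||}$ over them in $O(m\log m)$ time. Axis-parallel rectangles have four parameters and admit an $\tilde O(m+1/\eps^2)$ algorithm for $\phi_{||}$~\cite{MP18}. In both cases no single piece of the boundary depends on all the parameters, so Lemma~\ref{lem:arc} fails.

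Two questions remain. What is the exponent for ranges with several independent boundary pieces, such as triangles or unions of two disks? And can the inapproximability in Theorem~\ref{thm:gap} be derived from the \MS hypothesis alone?

\begin{thebibliography}{99}
\bibitem{ABV15} A. Abboud, A. Backurs, V. Vassilevska Williams. Tight hardness results for LCS and other sequence similarity measures. FOCS 2015.
\bibitem{AAEZ21} P. K. Agarwal, B. Aronov, E. Ezra, J. Zahl. Efficient algorithm for generalized polynomial partitioning and its applications. \emph{SIAM J. Comput.} 50, 2021.
\bibitem{AVW26} J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
\bibitem{BPR06} S. Basu, R. Pollack, M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd edition. Springer, 2006.
\bibitem{BBUV20} W. Beullens, T. Beyne, A. Udovenko, G. Vitto. Cryptanalysis of the Legendre PRF and generalizations. \emph{IACR Trans. Symmetric Cryptol.}, 2020.
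\bibitem{BCR98} J. Bochnak, M. Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{CIMY26} T. M. Chan, R. Itakura, Z. Ma, Y. Yu. 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012.
\bibitem{Dam88} I. Damg{\aa}rd. On the randomness of Legendre and Jacobi sequences. CRYPTO 1988.
\bibitem{DEM96} D. Dobkin, D. Eppstein, D. Mitchell. Computing the discrepancy with applications to supersampling patterns. \emph{ACM Trans. Graph.} 15, 1996.
\bibitem{ES95} J. Erickson, R. Seidel. Better lower bounds on detecting affine and spherical degeneracies. \emph{Discrete Comput. Geom.} 13, 1995; erratum 18, 1997.
\bibitem{FPR26} R. Ferreira Pinto Jr., D. Palit, S. Raskhodnikova. Computational complexity in property testing. SODA 2026. arXiv:2510.05927.
\bibitem{Col26} Fine-grained complexity of finding collinear points and arithmetic progressions. arXiv:2612.35694.
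\bibitem{Fis26} N. Fischer. Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162.
\bibitem{GRS00} O. Goldreich, R. Rubinfeld, M. Sudan. Learning polynomials with queries: the highly noisy case. \emph{SIAM J. Discrete Math.} 13, 2000.
\bibitem{HW87} D. Haussler, E. Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.
\bibitem{KKK20} N. Kalu{\dj}erovi\'c, T. Kleinjung, D. Kosti\'c. Cryptanalysis of the generalised Legendre pseudorandom function. ANTS 2020.
\bibitem{Kul97} M. Kulldorff. A spatial scan statistic. \emph{Comm. Statist. Theory Methods} 26, 1997.
\bibitem{KHPD06} M. Kulldorff, L. Huang, L. Pickle, L. Duczmal. An elliptic spatial scan statistic. \emph{Stat. Med.} 25, 2006.
\bibitem{KPSXZ26} M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668.
\bibitem{MP18} M. Matheny, J. M. Phillips. Computing approximate statistical discrepancy. ISAAC 2018. arXiv:1804.11287.
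\bibitem{MP21} M. Matheny, J. M. Phillips. Approximate maximum halfspace discrepancy. ISAAC 2021. arXiv:2106.13851.
\bibitem{MOP26} A. Munteanu, S. Omlor, J. M. Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061.
\bibitem{PS07} M. Pramanik, A. Seeger. $L^p$ regularity of averages over curves and bounds for associated maximal operators. \emph{Amer. J. Math.} 129, 2007.
\bibitem{ETH26} A refutation of \#ETH via ring CSPs, and its algorithmic consequences. arXiv:2612.34699.
\bibitem{Sch05} R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. \emph{J. Algorithms} 54, 2005.
\bibitem{SM73} L. Stockmeyer, A. Meyer. Word problems requiring exponential time. STOC 1973.
\bibitem{Wil18} R. Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. SODA 2018.
\end{thebibliography}

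\end{document}
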